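# Optimal Mirror Descent Ascent Methods for Nonsmooth Minimax Problems in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose damped mirror descent ascent methods for nonsmooth nonconvex-strongly-concave minimax problems in which each variable carries an arbitrary norm. Let $\kappa$ be the condition number. With exact gradients, our method finds an $\epsilon$-stationary point using $O(\kappa\epsilon^{-2})$ gradients in every pair of norms. It uses $O(\kappa^{q/(q+2)}\epsilon^{-2})$ gradients when the primal norm is $q$-uniformly convex. We prove matching lower bounds for deterministic algorithms. These determine the dimension-free exponent of $\kappa$ for every primal $\ell_p$ and Schatten-$p$ norm, in the worst case over dual geometries. The exponent is $1/2$ for $1<p\le2$, $p/(p+2)$ for $2\le p<\infty$, and $1$ for $p\in\{1,\infty\}$. Our stochastic and variance-reduced methods use $O(\tau\kappa\epsilon^{-4})$ and $O(\tau\kappa^{3/2}\epsilon^{-3})$ gradients, where $\tau$ is the martingale type constant of the dual norms.

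## 1 Introduction

Robust training and fair classification lead to minimax problems whose natural geometry is often not Euclidean. The adversary may choose a distribution under an entropy penalty, while the model is updated in the $\ell_\infty$ or spectral norm. We consider

$$\min_x\max_y F(x,y)=f(x,y)+g(x)-h(y).\tag{1}$$

Here $f$ is smooth and possibly nonconvex in $x$, and $F$ is strongly concave in $y$. The convex functions $g,h$ may be nonsmooth and may encode constraints.

Huang, Wu and Huang [1] introduced mirror descent ascent methods for (1), with stochastic complexities $O(\kappa^3\epsilon^{-4})$ and $O(\kappa^3\epsilon^{-3})$. Their analysis measures all constants in the Euclidean norm and takes the ascent step to be Euclidean. Later work found the optimal Euclidean rates (Table 1). Transferring these rates to other norms costs powers of the dimension. Moreover, the usual acceleration convexifies the primal problem with a strongly convex proximal term, and $\ell_p$ has no dimension-free term of this kind when $p>2$.

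**Table 1.** Leading gradient complexities. The entry marked † depends on a rescaling of the stationarity measure (Remark 2).

| Type | Algorithm | Reference | Norms ($x$ / $y$) | Gradient Complexity |
|---|---|---|---|---|
| Deterministic | MDA | [1] | Euclidean | $O(\sqrt\kappa\epsilon^{-2})$† |
| | Proximal point | [2, 3] | Euclidean | $\tilde O(\sqrt\kappa\epsilon^{-2})$ |
| | Steepest descent with inner solver | folklore | any / any | $\tilde O(\kappa^{3/2}\epsilon^{-2})$ |
| | DMDA | Ours | any / any | $O(\kappa\epsilon^{-2})$, tight |
| | DMDA | Ours | $q$-convex / any | $O(\kappa^{q/(q+2)}\epsilon^{-2})$, tight |
| Stochastic | SMDA | [1] | Euclidean | $O(\kappa^3\epsilon^{-4})$ |
| | SAPD+, SPDE | [5, 6] | Euclidean | $O(\kappa\epsilon^{-4})$ |
| | SDMDA | Ours | any / any | $O(\tau\kappa\epsilon^{-4})$ |
| Variance-reduced | VR-SMDA | [1] | Euclidean | $O(\kappa^3\epsilon^{-3})$ |
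| | VR-SPDE | [6] | Euclidean | $O(\kappa^{3/2}\epsilon^{-3})$ |
| | VR-SDMDA | Ours | any / any | $O(\tau\kappa^{3/2}\epsilon^{-3})$ |

We make three contributions.

1) We give an accelerated **deterministic** method that never convexifies the saddle problem. One damping parameter adapts it to the primal norm, and its complexity depends on the dual geometry only through $\kappa$.

2) We give **stochastic** and **variance-reduced** versions that extend the optimal Euclidean rates to arbitrary norms. They control the true subgradient residual, which bounds the gradient mapping of [1] for every mirror function and stepsize.

3) We prove **lower bounds** matching the deterministic rates, including their dependence on the uniform convexity constant. In particular, the dimension-free $\sqrt\kappa$ rate fails in general normed spaces.

## 2 Related Works

We review minimax methods first and non-Euclidean methods second.

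### 2.1 Minimax Optimization Methods

In Euclidean spaces, the rate $\tilde O(\sqrt\kappa\epsilon^{-2})$ of Lin et al. [2] is optimal up to logarithms [3, 4]. Zhang, Aybat and Gürbüzbalaban [5] obtained $O(\kappa\epsilon^{-4})$ for stochastic composite problems. Zhang, Zhang, Xu and Dai [6] obtained $O(\kappa^{3/2}\epsilon^{-3})$ under mean-squared smoothness, for game and Moreau-envelope stationarity with a compact dual domain. Zhang, Wu and Yang [7] proved matching stochastic lower bounds for zero-respecting algorithms; see also Zhou [8]. Wu et al. [9] determined the unconstrained bounded-variance complexity of true-gradient stationarity up to logarithms, including a necessary term $\kappa^2\sigma^2\epsilon^{-2}$.

### 2.2 Mirror Descent Methods

The closest non-Euclidean results are those of Ostrovskii et al. [10] and Zhao [11] for nonconvex-concave problems. They use a strongly convex primal mirror function and lose logarithmic factors. The exponent $p/(p+2)$ is classical in smooth convex minimization over $\ell_p$ [12].

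Our algorithms borrow three tools: acceleration by averaged linear models [13], recursive regularization [14], and the SPIDER estimator [15]. Trading uniform convexity for a quadratic inequality with slack also appears in [16]. Our lower bounds use zero-chains and resisting oracles [17], with subchains inserted as in [3, 4]. Kornowski and Shamir [18] studied the related task of hiding a simplex game from two-sided queries.

## 3 Preliminaries

### 3.1 Notations

Each variable lies in a finite-dimensional space with its own norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. On the product, $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. Let $\mathcal X=\operatorname{dom}g$ and $\mathcal Y=\operatorname{dom}h$. Set

$$\Phi(x)=\max_y\{f(x,y)-h(y)\},\qquad P=\Phi+g.$$

The maximizer is $y^*(x)$, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$. We write $D_\psi$ for the Bregman divergence of $\psi$ and $h^*$ for the conjugate of $h$. Define

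$$H(w,s)=h(w)+h^*(s)-\langle s,w\rangle,\qquad U(z,s)=\max_{w\in\mathcal Y}\{F(z,w)+\tfrac14H(w,s)\}\ge P(z).$$

The letters $c,C$ denote positive absolute constants.

### 3.2 Mirror Functions with Slack

**Definition 1.** A differentiable convex function $\psi$ on the primal space has *level* $\beta\in[\kappa^{-1/2},1]$ if, for all $u,u'$,

$$0\le\psi(u)\le\kappa\beta^2\|u\|^2,\qquad D_\psi(u,u')\ge\tfrac12\|u-u'\|^2-\beta(\|u\|^2+\|u'\|^2).\tag{2}$$

In every norm, $\psi=0$ has level $1$. In the Euclidean norm, $\frac12\|\cdot\|^2$ has level $\kappa^{-1/2}$.

**Definition 2.** Let $2\le q<\infty$ and $\Lambda\ge1$. A norm is *$(q,\Lambda)$-convex* if some norm $|\cdot|$ with differentiable square satisfies

$$|u|^q\le\Lambda\|u\|^q,\qquad\Big|\frac{u+u'}2\Big|^q+\Big\|\frac{u-u'}2\Big\|^q\le\frac{|u|^q+|u'|^q}2.\tag{3}$$

By [19], the $\ell_p$ and Schatten-$p$ norms are $(p,1)$-convex for $2\le p<\infty$ and $(2,\frac1{p-1})$-convex for $1<p\le2$. Hence the $\ell_1$ and nuclear norms in dimension $d$ are $(2,O(\log2d))$-convex. Lemma 1 below gives every $(q,\Lambda)$-convex norm a mirror function of level

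$$\beta=\min\{1,\,4(\Lambda/\kappa)^{2/(q+2)}\}.\tag{4}$$

### 3.3 Some Mild Assumptions

**Assumption 1.** The function $f$ is continuously differentiable, and $\|\nabla f(o)-\nabla f(o')\|_*\le L\|o-o'\|$ on $\mathcal X\times\mathcal Y$.

**Assumption 2.** Each $f(x,\cdot)$ is concave on $\mathcal Y$. The functions $g,h$ are closed, proper and convex, and $h$ is $\mu$-strongly convex. We set $\kappa=L/\mu\ge1$.

The setting of [1] is included. Add $\frac\mu2\|y\|_2^2$ to both $f$ and $h$, which at most doubles $L$.

**Assumption 3.** The initial state $Z_0=(z,y,s)$, with $z\in\mathcal X$ and $y\in\mathcal Y$, satisfies
$$P(z)-\inf P+\Delta_1\le\Delta,\qquad\text{where }\Delta_1=U(z,s)-F(z,y).$$

As in [1], $\Delta_1$ measures the initial dual error. If $s\in\partial h(y)$, concavity gives $\Delta_1\le\mu^{-1}\|s-\nabla_yf(z,y)\|_*^2$.

**Assumption 4** (stochastic methods). The oracle is unbiased, and $\mathbb E\|\nabla f(o;\xi)-\nabla f(o)\|_*^2\le\sigma^2$.

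We let $\tau$ be a constant such that $\mathbb E\|\sum_id_i\|_*^2\le\tau\sum_i\mathbb E\|d_i\|_*^2$ for all martingale differences $d_i$. One can take $\tau=1$ for Euclidean norms, and $\tau=O(\log2d)$ when the variables carry $\ell_1$ or nuclear norms [20].

**Assumption 5** (variance reduction). $\mathbb E\|\nabla f(o;\xi)-\nabla f(o';\xi)\|_*^2\le L^2\|o-o'\|^2$.

We count oracle calls to $f$. Convex subproblems involving only $g,h,\psi$ and the norms are solved exactly.

## 4 Damped Mirror Descent Ascent Methods

All three methods share the same iteration and differ only in their gradient estimates.

### 4.1 DMDA and SDMDA Algorithms

Fix $\psi$ of level $\beta$. Set $N=\lceil256\kappa\beta\rceil$ and $\alpha=8/N$.

---
**Algorithm 1** One Epoch

**Input:** state $(z,y,s)$, regularizer $g$, weight $\lambda$.

**Initialize:** $\omega(x)=8L\psi(x-z)$, $x_0=z$, $\theta_0=0$, $y_0=y$, $s_0=s$, $v_0=\nabla h^*(s)$.

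**For** $t=0,\dots,N-1$:

1. Set $\tilde y_t=(1-\beta)y_t+\beta v_t$, and estimate $\nabla_xf(x_t,\tilde y_t)$ by $G_t^x$.
2. Take $x_{t+1}\in\arg\min_x\{\langle G_t^x-\theta_t,x\rangle+g(x)+\lambda\|x-z\|^2+\omega(x)\}$.
3. Set $\theta_{t+1}=(1-\beta)\theta_t+\beta\nabla\omega(x_{t+1})$.
4. Estimate $\nabla_yf(x_{t+1},\tilde y_t)$ by $G_t^y$, and set $s_{t+1}=(1-\alpha)s_t+\alpha G_t^y$.
5. Set $v_{t+1}=\nabla h^*(s_{t+1})$ and $y_{t+1}=(1-\beta)y_t+\beta v_{t+1}$.

**Output:** with $p_t=1$ for $t<N$ and $p_N=1/\beta$,
$$z^+=\frac z2+\frac1{2N}\sum_{t=1}^Nx_t,\qquad y^+=\frac{\sum_{t=1}^Np_ty_t}{\sum_{t=1}^Np_t},\qquad s^+=\frac1N\sum_{t=1}^Ns_t.$$

---

Momentum amplifies the error of each primal step by $1/\beta$. The slack in (2) is proportional to $\beta$, so the amplified error is absorbed by $\lambda\|x-z\|^2$. This penalty need not be strongly convex.

---
**Algorithm 2** (Stochastic) Damped Mirror Descent Ascent

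**Input:** $Z_0$ and $\eta=c\epsilon^2/L$. Set $J=\lceil\log_4\kappa\rceil$, $K=4J+2\lceil\Delta/\eta\rceil$ and $g_0=g$.

1. **Descent.** For $k=0,\dots,K-1$, compute $Z_{k+1}$ from $Z_k$ by one epoch with $\lambda_k=100L\max\{1,2^{-k}\kappa\}$ and tolerance $\eta$. Draw $(z^0,y^0,s^0)$ uniformly from $Z_{K/2+1},\dots,Z_K$.
2. **Refinement.** For $j=1,\dots,J$, set $g_j=g_{j-1}+100L\|\cdot-z^{j-1}\|^2$. From $(z^{j-1},y^{j-1},s^{j-1})$, run 136 consecutive epochs with regularizer $g_j$, weight $100L$ and tolerance $4^{-j}\eta$. Draw $(z^j,y^j,s^j)$ uniformly from their outputs.
3. Estimate $\nabla_xf(z^J,y^J)$ by $G$.

**Output:** $\hat x\in\arg\min_x\{\langle G,x\rangle+g_J(x)+200\kappa L\|x-z^J\|^2\}$.

---

DMDA uses exact gradients. In an epoch with tolerance $\eta'$, SDMDA averages $m=1+\lceil C\tau\sigma^2/(\mu N\eta')\rceil$ fresh samples for each estimate. It uses $1+\lceil\tau\sigma^2/(L\eta)\rceil$ samples for $G$.

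### 4.2 VR-SDMDA Algorithm

If $\sigma<\sqrt\kappa\epsilon$, we run SDMDA. Otherwise we change only the descent phase. Set

$$I=\Big\lceil\frac\sigma{\sqrt\kappa\epsilon}\Big\rceil,\quad B=\Big\lceil\frac{C\tau\sigma^2}{\mu\eta}\Big\rceil,\quad B_1=\lceil C\tau\kappa^2I\rceil,\quad m=\Big\lceil\frac{C\tau\kappa^2}N\Big\rceil.$$

Let $o_k$ be the $(z,y)$ part of $Z_k$. We maintain an estimate $Q_k$ of $\nabla f(o_k)$.

- If $I$ divides $k$, then $Q_k$ averages $B$ fresh gradients at $o_k$.
- Otherwise, $Q_k-Q_{k-1}$ averages $B_1$ fresh differences $\nabla f(o_k;\xi)-\nabla f(o_{k-1};\xi)$.

Within epoch $k$, we estimate $\nabla f(o)$ by $Q_k$ plus the average of $m$ fresh differences $\nabla f(o;\xi)-\nabla f(o_k;\xi)$.

## 5 Convergence Analysis

Proofs are given in Appendix A. Our convergence metric is

$$\operatorname{Res}(x)=\inf\{\|\nabla\Phi(x)+u\|_*:u\in\partial g(x)\}.$$

Let $\mathcal G=(x-x^+)/\gamma$ be the gradient mapping of [1], for any stepsize $\gamma$ and any $\rho$-strongly convex mirror function. For $e\in\nabla\Phi(x)+\partial g(x)$, monotonicity of $\partial g$ gives $\frac\rho\gamma\|x-x^+\|^2\le\langle e,x-x^+\rangle$. Hence $\rho\|\mathcal G\|\le\operatorname{Res}(x)$.

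Throughout this section, $\psi$ has level $\beta$ and

$$\mathcal T=\kappa\beta\Big(\frac{L\Delta}{\epsilon^2}+\log2\kappa\Big).$$

### 5.1 Convergence Analysis of the SDMDA and DMDA Algorithms

**Theorem 1.** *Under Assumptions 1–4, SDMDA achieves $\mathbb E\operatorname{Res}(\hat x)^2\le\epsilon^2$ with gradient complexity*

$$O\Big(\mathcal T+\frac{\tau\kappa\sigma^2L\Delta}{\epsilon^4}+\frac{\tau\kappa^2\sigma^2}{\epsilon^2}\Big).$$

**Remark 1.** For Euclidean norms, both noise terms have the order of the lower bounds in [7, 9], with no logarithmic loss.

**Theorem 2.** *Under Assumptions 1–3, DMDA achieves $\mathbb E\operatorname{Res}(\hat x)^2\le\epsilon^2$ with $O(\mathcal T)$ gradients. If values of $f$ are available, a deterministic variant achieves $\operatorname{Res}(\hat x)\le\epsilon$ with $O(\mathcal T)$ calls. One can take $\kappa\beta=\kappa$ for every primal norm. For a $(q,\Lambda)$-convex primal norm, one can take*

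$$\kappa\beta=\min\{\kappa,\ 4\Lambda^{2/(q+2)}\kappa^{q/(q+2)}\}.$$

**Remark 2.** With a Euclidean primal variable and an entropy-regularized dual variable, the leading term is $O(\sqrt\kappa L\Delta\epsilon^{-2})$. It contains no logarithm of the dimension or accuracy. The $\sqrt\kappa$ bound in [1] has a different origin, since it lets $\rho$ grow with the smoothness constant. Multiplying the mirror function and stepsize there by a common factor leaves the iterates unchanged and divides $\mathcal G$ by that factor. The metric $\operatorname{Res}$ has no such freedom.

### 5.2 Convergence Analysis of the VR-SDMDA Algorithm

**Theorem 3.** *Under Assumptions 1–5, VR-SDMDA achieves $\mathbb E\operatorname{Res}(\hat x)^2\le\epsilon^2$ with gradient complexity*

$$O\Big(\mathcal T+\frac{\tau\kappa^{3/2}\sigma L\Delta}{\epsilon^3}+\frac{\tau\kappa^2\sigma^2}{\epsilon^2}\Big).$$

**Remark 3.** For $\tau=1$, the leading term agrees with [6] and with the lower bound of [7]. The noise terms in Theorems 1 and 3 do not depend on $\beta$, so they hold even with $\psi=0$.

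## 6 Lower Bounds

Consider deterministic algorithms that know the norms, $g$, $h$ and all parameters. Each query returns $f$ and $\nabla f$.

**Theorem 4.** *Let $\kappa$ and $L\Delta/\epsilon^2$ be sufficiently large. In each case below there are dimensions for which guaranteeing $\operatorname{Res}(\hat x)\le\epsilon$ under Assumptions 1–3, even with $g=0$, requires the stated number of queries.*

*(a) With the primal $\ell_\infty$ norm, the dual $\ell_1$ norm and an entropy regularizer on a scaled simplex: $\Omega(\kappa L\Delta\epsilon^{-2})$.*

*(b) With the primal $\ell_1$ norm, the dual Euclidean norm and a quadratic $h$: $\Omega(\kappa L\Delta\epsilon^{-2})$.*

*(c) For each $q\in[2,\infty)$ and $\Lambda\ge1$, with a suitable $(q,\Lambda)$-convex primal norm and dual geometry:*
$$\Omega_q\big(\min\{\kappa,\Lambda^{2/(q+2)}\kappa^{q/(q+2)}\}\,L\Delta\epsilon^{-2}\big).$$
*In (c), the required size of $\kappa$ depends only on $q$.*

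**Corollary 1.** *Let the primal norm be $\ell_p$ or Schatten-$p$. Suppose $\kappa\ge C_p$ and $L\Delta/\epsilon^2\ge C_p\log2\kappa$. In the worst case over dimensions and dual geometries, the deterministic complexity of (1) is*

$$\Theta_p\big(\kappa^{e(p)}L\Delta\epsilon^{-2}\big),\qquad e(p)=\begin{cases}1/2,&1<p\le2,\\ p/(p+2),&2\le p<\infty,\\ 1,&p\in\{1,\infty\}.\end{cases}$$

**Remark 4.** The hard instances have exponentially large dimension, so they do not exclude better rates that carry logarithms of the dimension. For $p>2$ they use a non-Euclidean dual norm, and we do not claim optimality for each fixed pair of norms. We prove no lower bound for randomized algorithms or for the factor $\tau$.

## 7 Conclusions

We extended accelerated mirror descent ascent to arbitrary primal and dual norms. Uniform convexity of the primal norm governs the attainable dependence on $\kappa$, and our deterministic bounds are tight over each class of $(q,\Lambda)$-convex norms. The same analysis gives the optimal Euclidean stochastic rates in all norms, up to the factor $\tau$.

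## References

[1] F. Huang, X. Wu, H. Huang. Efficient mirror descent ascent methods for nonsmooth minimax problems. NeurIPS, 2021.

[2] T. Lin, C. Jin, M. Jordan. Near-optimal algorithms for minimax optimization. COLT, 2020.

[3] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[4] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[5] X. Zhang, N. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. arXiv:2205.15084.

[6] H. Zhang, M. Zhang, Z. Xu, Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[7] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

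[8] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.

[9] W. Wu et al. Sharp fresh-gradient complexity of nonconvex–strongly-concave minimax optimization. arXiv:2610.00229.

[10] D. Ostrovskii, A. Lowy, M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. arXiv:2002.07919.

[11] R. Zhao. A primal-dual smoothing framework for max-structured non-convex optimization. arXiv:2003.04375.

[12] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[13] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[14] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.

[15] C. Fang, C. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

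[16] J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

[17] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[18] G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[19] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[20] A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

[21] S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.

# A Supplementary Materials

We begin with elementary facts and two lemmas. Assumption 2 gives

$$P(z)-F(z,w)\ge\tfrac\mu2\|w-y^*(z)\|^2,\qquad H(w,s)\ge\tfrac\mu2\|w-\nabla h^*(s)\|^2.\tag{5}$$

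For a convex combination $\bar x=\sum_i\pi_ix_i$, linearizing $f$ at $\bar x$ gives

$$F(\bar x,w)\le\sum_i\pi_i\big[F(x_i,w)+\tfrac L2\|x_i-\bar x\|^2\big].\tag{6}$$

**Lemma 1.** *A $(q,\Lambda)$-convex norm admits a mirror function of level (4).*

*Proof.* If $\beta=1$, take $\psi=0$. Otherwise take $\psi=A|\cdot|^2$ with $A=\kappa\beta^2\Lambda^{-2/q}$. The first condition in (2) is immediate.

Fix $u\ne u'$. Put $t=\|u-u'\|/2$, $m=\max\{\|u\|,\|u'\|\}$ and $\bar u=(u+u')/2$. Let $M_r$ be the power mean of order $r$ of $|u|,|u'|$, and let $\mathcal J=M_2^2-|\bar u|^2\ge M_2^2-M_1^2$. The classical two-point inequality $M_q^2\le M_1^2+(q-1)(M_2^2-M_1^2)$ gives $M_q^2\le M_2^2+(q-2)\mathcal J$.

By (3) and concavity of $r\mapsto r^{2/q}$, we have $|\bar u|^2\le M_q^2-\frac2qM_q^{2-q}t^q$. Since $M_q\le\Lambda^{1/q}m$,

$$(q-1)\mathcal J\ge\tfrac2q\Lambda^{2/q-1}m^{2-q}t^q.$$

Convexity gives $D_\psi(u,u')\ge2A\mathcal J$. If $2t^2\le\beta m^2$, the second condition in (2) is trivial. Otherwise,

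$$D_\psi(u,u')\ge\frac{4\kappa\beta^2}{q^2\Lambda}\Big(\frac\beta2\Big)^{q/2-1}t^2=\frac{2^{q/2+5}}{q^2}t^2\ge2t^2.\qquad\square$$

**Lemma 2.** *For $u,z\in\mathcal X$ and $y\in\mathcal Y$,*
$$P(u)-F(u,y)\le2[P(z)-F(z,y)]+\kappa L\|u-z\|^2.$$

*Proof.* Strong concavity at $(w+y)/2$ gives
$$F(z,w)-F(z,y)\le2[P(z)-F(z,y)]-\tfrac\mu4\|w-y\|^2.$$
Replacing $z$ by $u$ changes the left side by at most $L\|u-z\|\|w-y\|$. Maximize over $w$. $\square$

## A.1 Convergence Analysis of the SDMDA and DMDA Algorithms

For a state $(z,y,s)$ and weight $\lambda$, define the gap

$$\Gamma=U(z,s)-\inf_u\{F(u,y)+\lambda\|u-z\|^2\}\ \ge\ U(z,s)-F(z,y)\ \ge\ 0.$$

Let $a=(1-\beta)/(\beta N)\le1/256$, so that $\sum_tp_t=N(1+a)$. For one epoch, put

$$S=\frac1N\sum_{t=1}^N\|x_t-z\|^2,\qquad V=\frac1N\sum_{t=0}^N\|v_t-y\|^2,\qquad W=S+V.$$

**Lemma 3.** *Let $\lambda\ge100L$. Let $U,\Gamma$ refer to the input of an epoch with weight $\lambda$. Let $U^+,\Gamma^+$ refer to its output, with any weight $\lambda^+\ge\lambda/2$. Suppose the errors of $G_t^x,G_t^y$ are $\delta^x+e_t^x$ and $\delta^y+e_t^y$, where $\delta$ is fixed before the epoch and each $e_t$ has conditional mean zero. Then, conditionally on the past,*

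$$\mathbb E\Big[(1-a)U^++\frac{\Gamma^+}8+\frac\lambda8S+\frac\mu{100}W\Big]\le(1-a)U+\frac\Gamma{16}+\mathcal E,\tag{7}$$

*where, for an absolute constant $C_0$,*

$$\mathcal E=\frac{C_0}\mu\mathbb E\Big[\|\delta\|_*^2+\Big\|\frac1N\sum_te_t^y\Big\|_*^2+\frac1{N^2}\sum_t\big(\|e_t^x\|_*^2+\|e_t^y\|_*^2\big)\Big].$$

*Proof.* Translate so that $z=0$. Unmarked sums run over $0\le t<N$. Write
$$\hat F(x,w)=F(x,w)+\lambda\|x\|^2,\qquad d_t=\|x_{t+1}-x_t\|,\qquad\rho_t=\|v_{t+1}-v_t\|.$$
Then $\|y_{t+1}-\tilde y_t\|=\beta\rho_t$. Every update grows at most linearly in its inputs, so all iterates have finite second moments.

**Step 1: the descent step.** Define $R_0=\omega$ and $R_{t+1}=(1-\beta)R_t+\beta D_\omega(\cdot,x_{t+1})$. Up to a constant, $R_t=\omega-\langle\theta_t,\cdot\rangle$. Set

$$E_0=U-\Gamma=\inf_u\hat F(u,y),\qquad E_{t+1}=\hat F(x_{t+1},y_{t+1})+R_t(x_{t+1}),$$

$$\chi_t=\frac{\|G_t^x-\nabla_xf(x_{t+1},y_{t+1})\|_*^2}{2L}\le\frac32\Big(\frac{\|\delta^x+e_t^x\|_*^2}L+Ld_t^2+L\beta^2\rho_t^2\Big).\tag{8}$$

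Optimality of $x_{t+1}$, smoothness and Young's inequality give, for every $u\in\mathcal X$,

$$E_{t+1}\le\hat F(u,y_{t+1})+R_t(u)-D_\omega(u,x_{t+1})+L\|u-x_{t+1}\|^2+\chi_t.\tag{9}$$

We use (9) twice. First apply it at index $t-1$ with $u=x_{t+1}$, and multiply by $1-\beta$. The identity $(1-\beta)[R_{t-1}-D_\omega(\cdot,x_t)]=R_t-D_\omega(\cdot,x_t)$ yields

$$(1-\beta)E_t\le(1-\beta)\hat F(x_{t+1},y_t)+R_t(x_{t+1})-D_\omega(x_{t+1},x_t)+Ld_t^2+\chi_{t-1}.\tag{10}$$

This also holds for $t=0$ with $\chi_{-1}=0$, because $R_0=D_\omega(\cdot,0)$.

Next sum (9) with weights $p_{t+1}$. For $t<N-1$, use $R_t-D_\omega(\cdot,x_{t+1})=(R_t-R_{t+1})/\beta$. For the last term, $D_\omega\ge2LD_\psi$ and (2) give
$$L\|u-x_N\|^2-D_\omega(u,x_N)\le2L\beta(\|u\|^2+\|x_N\|^2).$$
The $R$ terms telescope to $\omega(u)/\beta\le LN\|u\|^2$. By concavity in $y$,

$$\sum_{t=1}^Np_tE_t\le N(1+a)\hat F(u,y^+)+3LN\|u\|^2+2LNS+\frac1\beta\sum\chi_t.\tag{11}$$

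**Step 2: momentum.** Let $M_t(w)$ be $\hat F(x_{t+1},w)$ with $f(x_{t+1},\cdot)$ replaced by its linearization at $\tilde y_t$. This function is concave and satisfies
$$0\le M_t(w)-\hat F(x_{t+1},w)\le\tfrac L2\|w-\tilde y_t\|^2.$$
Therefore, using (10) in the second line,

$$\begin{aligned}\beta M_t(v_{t+1})&\le\hat F(x_{t+1},y_{t+1})-(1-\beta)\hat F(x_{t+1},y_t)+\tfrac L2\beta^2\rho_t^2\\&\le E_{t+1}-(1-\beta)E_t-D_\omega(x_{t+1},x_t)+Ld_t^2+\chi_{t-1}+\tfrac L2\beta^2\rho_t^2.\end{aligned}$$

Sum, divide by $\beta N$, and insert (11) and (8). By (2),
$$4Ld_t^2-D_\omega(x_{t+1},x_t)\le8L\beta(\|x_t\|^2+\|x_{t+1}\|^2).$$
Also $4L\beta/N\le\mu/64$. For $\bar M=\frac1N\sum M_t(v_{t+1})-\frac\mu{64}\sum\rho_t^2$, we obtain

$$\bar M\le(1+a)\hat F(u,y^+)-aE_0+3L\|u\|^2+18LS+\mathrm{Err}^x,\tag{12}$$

where $\mathrm{Err}^x=\frac3{\beta LN}\sum\|\delta^x+e_t^x\|_*^2$.

**Step 3: the ascent step.** Let $m_t=\langle G_t^y,\cdot\rangle-h$. The update of $s_t$ gives

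$$H(w,s_{t+1})=(1-\alpha)[H(w,s_t)-H(v_{t+1},s_t)]+\alpha[m_t(v_{t+1})-m_t(w)].$$

Sum this identity and use (5), $\alpha N=8$ and $\alpha\le1/2$. For every $w\in\mathcal Y$,

$$\begin{aligned}&\frac1N\sum\big[M_t(w)-M_t(v_{t+1})+H(w,s_{t+1})\big]\\&\qquad\le\frac{H(w,s)}8-\frac\mu{32}\sum\rho_t^2+\frac1N\sum\langle\delta^y+e_t^y,v_{t+1}-w\rangle.\end{aligned}\tag{13}$$

Put $y^\circ=y^*(0)$ and $\bar e=\frac1N\sum e_t^y$. The definition of $U$ and (5) give

$$\tfrac18H(w,s)\le\tfrac12[U-F(0,w)]\le U-F(0,w)-\tfrac\mu4\|w-y^\circ\|^2.$$

For the noise in (13), use

$$\begin{aligned}\langle\delta^y,v_{t+1}-w\rangle&\le\tfrac2\mu\|\delta^y\|_*^2+\tfrac14H(w,s_{t+1}),\\ \langle e_t^y,v_{t+1}-v_t\rangle&\le\tfrac{16}{\mu N}\|e_t^y\|_*^2+\tfrac{\mu N}{64}\rho_t^2,\\ \langle\bar e,y^\circ-w\rangle&\le\tfrac2\mu\|\bar e\|_*^2+\tfrac\mu8\|w-y^\circ\|^2.\end{aligned}$$

The resulting error does not depend on $w$:

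$$\mathrm{Err}^y=\frac2\mu(\|\delta^y\|_*^2+\|\bar e\|_*^2)+\frac{16}{\mu N^2}\sum\|e_t^y\|_*^2+\frac1N\sum\langle e_t^y,v_t-y^\circ\rangle.$$

Let $V^\circ=\frac1N\sum\|v_{t+1}-y^\circ\|^2$. Convexity of $H(w,\cdot)$ and (5) imply

$$\frac3{4N}\sum H(w,s_{t+1})+\frac\mu8\|w-y^\circ\|^2\ge\frac12H(w,s^+)+\frac\mu{16}V^\circ.$$

Moreover, $\|z^+\|^2\le S/4$, so (6) implies
$$\frac1N\sum M_t(w)+F(0,w)\ge2F(z^+,w)+(\lambda-2L)S.$$
Insert these bounds into (13) and maximize over $w$:

$$2U^++(\lambda-2L)S+\tfrac\mu{16}V^\circ\le U+\bar M+\mathrm{Err}^y.\tag{14}$$

**Step 4: moving the center.** For $u'\in\mathcal X$, take $u=z^++\frac18(u'-z^+)$ in (12), and let $r=\|u'-z^+\|$. Then $\|u\|^2\le S/2+r^2/32$. By (6), $F(z^+,y^+)\le U^+$ and $\lambda\ge100L$,

$$\hat F(u,y^+)+3L\|u\|^2\le\tfrac78U^++\tfrac18[F(u',y^+)+\lambda^+r^2]+0.515\lambda S.$$

The infimum of the right side over $u'$ is $U^+-\Gamma^+/8+0.515\lambda S$. Combining (12) and (14) gives

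$$(1-a)U^++\tfrac18\Gamma^++\tfrac\lambda4S+\tfrac\mu{16}V^\circ\le(1-a)U+a\Gamma+\mathrm{Err}^x+\mathrm{Err}^y.\tag{15}$$

By (5), $\mu\|y-y^\circ\|^2\le2\Gamma$ and $\mu\|v_0-y^\circ\|^2\le2H(y^\circ,s)\le8\Gamma$. Hence $\mu V\le2\mu V^\circ+5\Gamma$. Add $1/100$ of this inequality to (15), and note that $a+1/20\le1/16$.

Finally take expectations. The last sum in $\mathrm{Err}^y$ has mean zero, and $1/(\beta L)\le257/(\mu N)$. This proves (7). $\square$

Since $U\ge\inf P$, summing (7) over $n$ consecutive epochs gives

$$\sum_{k<n}\mathbb E\Big[\frac{\Gamma_{k+1}}{16}+\frac{\lambda_k}8S_k+\frac\mu{100}W_k\Big]\le U_0-\inf P+\frac{\Gamma_0}{16}+\sum_{k<n}\mathbb E\mathcal E_k.\tag{16}$$

**Proof of Theorem 1.** Here $\delta=0$. Applying the type inequality to the individual samples gives $\mathcal E\le3C_0\tau\sigma^2/(\mu Nm)$. This is at most the tolerance of the epoch.

*Descent.* Assumption 3 gives $U_0-\inf P\le\Delta$. Since $\lambda_0\ge\kappa L$, Lemma 2 gives $\Gamma_0\le U_0-\inf P+2\Delta_1\le3\Delta$. The right side of (16) is therefore at most $2K\eta$. Every state in the second half has weight $100L$, so the selected gap satisfies $\mathbb E\Gamma^0\le64\eta$.

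*Refinement.* Let $F_j,P_j$ use $g_j$, and let $\Gamma^j$ be the gap of the $j$th selected state for $F_j$. Replacing $g_{j-1}$ by $g_j$ leaves $U$ unchanged at the starting state and does not increase its gap. Also,

$$\inf P_j\ge\inf_uF_j(u,y^{j-1})=U-\Gamma^{j-1}.$$

Thus the right side of (16) for stage $j$ is at most $\frac{17}{16}\Gamma^{j-1}+136\cdot4^{-j}\eta$. It follows that $\mathbb E\Gamma^j\le\frac18\mathbb E\Gamma^{j-1}+16\cdot4^{-j}\eta$. Induction, together with $\|z^+-z\|^2\le S/4$ and (16), gives

$$\mathbb E\Gamma^j\le64\cdot4^{-j}\eta,\qquad\mathbb E\|z^j-z^{j-1}\|^2=O(4^{-j}\eta/L).\tag{17}$$

*Output.* Let $r=\|\hat x-z^J\|$, and let $e$ be the error of $G$, so that $\mathbb E\|e\|_*^2\le L\eta$. The definitions of $\Gamma^J$ and $\hat x$ give

$$-\Gamma^J-100Lr^2\le F_J(\hat x,y^J)-F_J(z^J,y^J)\le\|e\|_*r+\tfrac L2r^2-200\kappa Lr^2.$$

Hence $(\kappa Lr)^2=O(\kappa L\Gamma^J+\|e\|_*^2)$, whose expectation is $O(L\eta)$. By (5) and Lemma 2,

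$$L^2\|y^*(\hat x)-y^J\|^2\le4\kappa L\Gamma^J+2(\kappa Lr)^2.$$

Every subgradient of $\|\cdot\|^2$ at $u$ has dual norm $2\|u\|$. The optimality condition for $\hat x$ and $J\le\kappa$ therefore yield

$$\operatorname{Res}(\hat x)\le\|e\|_*+L\|y^*(\hat x)-y^J\|+O(\kappa Lr)+200L\sum_{j=1}^Jj\|z^j-z^{j-1}\|.$$

By (17) and Minkowski's inequality, $\mathbb E\operatorname{Res}(\hat x)^2=O(L\eta)$. This is at most $\epsilon^2$ for small $c$.

An epoch with tolerance $\eta'$ costs $O(N+\tau\sigma^2/(\mu\eta'))$. Summing over both phases, with $\sum_{j\le J}4^j=O(\kappa)$, gives the stated complexity. $\square$

**Proof of Theorem 2.** The first claim is Theorem 1 with $\sigma=0$. The values of $\kappa\beta$ come from $\psi=0$ and Lemma 1. It remains to remove the random choices.

Carry a computable number $U\ge U(z,s)$ with the state, starting from $F(z,y)+\Delta$. Update it by
$$2U^+=U+\bar M-(\lambda-2L)S.$$
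The derivation of (14) uses only $U\ge U(z,s)$, so it shows $U^+\ge U(z^+,s^+)$. Define the gaps using these numbers. Step 4 then gives (15) without $V^\circ$, and hence (16) without $W$. Initially, $U_0-\inf P\le2\Delta$ and $\Gamma_0\le4\Delta$.

Let $\tilde\Gamma$ be the gap with $f(u,y)$ replaced by its linearization at $z$ minus $\frac L2\|u-z\|^2$. One oracle call determines it, and $\Gamma\le\tilde\Gamma$. Testing the infimum in $\Gamma$ at the midpoint of $z$ and a minimizer for $\tilde\Gamma$ gives $\tilde\Gamma\le2\Gamma$.

In each phase, select the candidate with smallest $\tilde\Gamma$. Its gap is at most twice the average. Thus $\Gamma^0=O(\eta)$ and $\Gamma^j\le\Gamma^{j-1}/4$, and the rest of the proof is unchanged. $\square$

## A.2 Convergence Analysis of the VR-SDMDA Algorithm

**Lemma 4.** *In one epoch, $\|(z^+,y^+)-(z,y)\|^2\le W$. For each partial gradient, the mean squared distance of its $N$ query points from $(z,y)$ is also at most $W$.*

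*Proof.* Convexity gives $\|y_{t+1}-y\|^2\le(1-\beta)\|y_t-y\|^2+\beta\|v_{t+1}-y\|^2$. Summing yields $\sum_{t=1}^Np_t\|y_t-y\|^2\le NV$. By convexity again, $\|y^+-y\|^2\le V$ and $\sum_{t<N}\|\tilde y_t-y\|^2\le NV$. The corresponding primal quantities are bounded by $S$. $\square$

**Proof of Theorem 3.** If $\sigma<\sqrt\kappa\epsilon$, Theorem 1 suffices. Otherwise apply Lemma 3 with $\delta_k=Q_k-\nabla f(o_k)$.

A centered gradient difference has second moment at most $4L^2\|o-o'\|^2$. Let $k'\le k$ be the latest multiple of $I$. The type inequality and Lemma 4 give

$$\mathbb E\|\delta_k\|_*^2\le\frac{\tau\sigma^2}B+\frac{4\tau L^2}{B_1}\sum_{i=k'}^{k-1}\mathbb EW_i.$$

They also bound the remaining terms in the bracket defining $\mathcal E_k$ by $12\tau L^2\mathbb EW_k/(Nm)$. For $C$ large enough,

$$\sum_k\mathbb E\mathcal E_k\le\frac{C_0\tau}\mu\Big[\frac{K\sigma^2}B+L^2\Big(\frac{4I}{B_1}+\frac{12}{Nm}\Big)\sum_k\mathbb EW_k\Big]\le K\eta+\frac\mu{100}\sum_k\mathbb EW_k.$$

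The $W_k$ terms cancel in (16). So $\mathbb E\Gamma^0\le64\eta$, and the refinement and output arguments apply unchanged.

The descent phase costs
$$O\big(B+K(Nm+B_1+B/I)\big)=O\big(B+K(N+\tau\kappa^{3/2}\sigma/\epsilon)\big).$$
Since $\sigma\ge\sqrt\kappa\epsilon$, both $B$ and $\tau\kappa^{3/2}(\sigma/\epsilon)\log2\kappa$ are $O(\tau\kappa^2\sigma^2/\epsilon^2)$. Adding the refinement cost proves the theorem. $\square$

## A.3 Analysis of the Lower Bounds

Symbols introduced in this subsection are local to it. Rescaling $F$ to $A\,F(x/B,y/B)$ preserves $\kappa$ and $L\Delta/\epsilon^2$. We may therefore take $L$ and $\epsilon$ to be absolute constants.

Call $\hat f:\mathbb R^T\to\mathbb R$ a *zero-chain* if $\partial_{i+1}\hat f(\chi)=0$ whenever $\chi_i=\dots=\chi_T=0$. Our instances compose a zero-chain with $T$ linear functionals of $(x,y)$.

The adversary chooses functional $k$ after seeing query $k$, so that it vanishes on queries $1,\dots,k$. The answer to query $k$ then depends only on the first $k$ functionals, so all answers are consistent with the final instance. We treat the output as one more query and pad with zero queries. After $t$ genuine queries, every functional with index greater than $t$ vanishes at the output.

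We use two kinds of functionals. A *block functional* has unit norm and is supported on its own block of $T+1$ coordinates, so it can always be chosen to vanish on the earlier queries. The next lemma supplies *nested functionals*.

**Lemma 5.** *Let $D=2^{n+1}(T+1)$ and $\mathcal S_0=\{1,\dots,D\}$. One can choose $w_1,\dots,w_n\in[-1,1]^D$ successively, each orthogonal to any $T$ vectors prescribed at its turn, with the following properties. The vector $w_k$ is supported on $\mathcal S_{k-1}$, its entries sum to zero, and $\mathcal S_k=\{i:w_k(i)=1\}$ has size at least $2^{-n-1}D$.*

*For $r\in\mathbb R^n$ with $r_0=0$, define $\mathsf Ar=\sum_k(r_k-r_{k-1})w_k$. Then $\|\mathsf Ar\|_\infty\le3\|r\|_\infty$, and the mean of $\mathsf Ar$ over $\mathcal S_k$ is $r_k$.*

*Proof.* The admissible vectors $w_k$ form a symmetric section of $[-1,1]^{\mathcal S_{k-1}}$ by at most $T+1$ homogeneous equations. A vertex has at most $T+1$ coordinates in $(-1,1)$. Choose its sign so that $|\mathcal S_k|\ge(|\mathcal S_{k-1}|-T-1)/2$. Then $|\mathcal S_k|\ge2^{-k}D-T-1\ge2^{-n-1}D$.

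On $\mathcal S_{k-1}\setminus\mathcal S_k$ we have $(\mathsf Ar)_i=r_{k-1}+w_k(i)(r_k-r_{k-1})$. On $\mathcal S_n$ we have $(\mathsf Ar)_i=r_n$. This proves the norm bound. Finally, $w_l$ equals $1$ on $\mathcal S_k$ for $l\le k$ and has mean zero there for $l>k$. $\square$

**Proof of Theorem 4(a).** Let $a_0,\dots,a_{n-1}$ be block functionals of $x\in\ell_\infty$, and let $b_k=\langle w_k,y\rangle$. Set $a_n=0$, $b_0=1$ and $r_k=a_0-a_k$. Define

$$f=-a_0+\sum_{k=1}^nb_k(a_{k-1}-a_k)=-a_0+\langle y,\mathsf Ar\rangle,\qquad h(y)=\mu\,\mathrm{KL}(y\,\|\,\text{uniform}),$$

with $y$ in the simplex. This is a zero-chain in the order $a_0,b_1,a_1,\dots,a_{n-1},b_n$. Lemma 5 gives $L=6$. We take $\mu=6/\kappa$; strong convexity of $h$ is Pinsker's inequality.

Start from $x=0$, uniform $y$ and $s=0$. Then $P(0)=\Delta_1=0$. Choosing $y$ uniform on $\mathcal S_n$ shows $P\ge-\mu(n+1)\log2$. We may therefore take $n=\Theta(\kappa\Delta)$.

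After at most $2n-2$ queries, the output has $a_{n-1}=0$. Then $\mathsf Ar$, and hence $y^*\propto\exp(\mathsf Ar/\mu)$, is constant on $\mathcal S_{n-1}$. So $b_n=0$ at $y^*$, and

$$\|\nabla\Phi\|_1=\sum_{k=0}^{n-1}|b_{k+1}-b_k|\ge1.$$

Taking $\epsilon=1/2$ proves the claim. $\square$

**Proof of Theorem 4(b).** Let $x=(x_1,\dots,x_J)\in(\mathbb R^D)^J$ carry the $\ell_1$ norm. Let $t_{jk}=\langle w_{jk},x_j\rangle$ for $k\le n$, using one nested family for each $j$. Let $b_{jk}$, $k<n$, be Euclidean block functionals of $y$.

Let $\Xi$ be the logistic function. Let $\Psi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $t_{0n}=1$, set $h=\|y\|_2^2/(2n)$ and

$$f=\sum_{j=1}^J\Big[-\Psi(t_{j-1,n})\Xi(t_{j1})+\tfrac12(-t_{j1})_+^2+\sum_{k<n}b_{jk}(t_{jk}-t_{j,k+1})\Big].$$

This is a zero-chain in the order $t_{j1},b_{j1},t_{j2},\dots,t_{jn}$, for $j=1,\dots,J$. Nestedness gives $\sum_k|t_{jk}-t_{j,k+1}|\le3\|x_j\|_1$, so $L=O(1)$. Starting from zero, we have $\Delta_1=0$ and $P(0)-\inf P\le J$. Take $n=\Theta(\kappa)$ and $J=\Theta(\Delta)$.

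Suppose $t_{Jn}=0$ and $\|\nabla\Phi\|_\infty\le\epsilon=1/10$. Put
$$A_j=\Psi(t_{j-1,n})\Xi'(t_{j1})+(-t_{j1})_+\ge0.$$
The uniform probability vector on $\mathcal S_{jk}$ is a unit direction that increases $t_{j1},\dots,t_{jk}$ by one and fixes the other functionals. The derivative of $\Phi$ along it equals $b_{jk}-A_j$ for $k<n$, and is at most $-A_j$ for $k=n$. Hence $A_j\le\epsilon$ and $|b_{jk}|\le2\epsilon$ at $y^*$.

At $y^*$ we also have $b_{jk}=n(t_{jk}-t_{j,k+1})$, so $|t_{j1}-t_{jn}|\le2\epsilon$. For the first $j$ with $t_{jn}<1$, it follows that $t_{j1}\le2$ and $A_j\ge\Xi'(2)>1/10$. This is a contradiction, so $\Omega(nJ)$ queries are necessary. $\square$

**Proof of Theorem 4(c).** Decreasing $\Lambda$ shrinks the class of norms. We may thus assume that $\Lambda$ is an integer with $\Lambda\le c_q\kappa$, which changes the claimed bound only by a factor depending on $q$. For an integer $m\ge1$, put $n=\Lambda m+1$ and $R=m^{1/q}$. Partition $\{1,\dots,n-1\}$ into $\Lambda$ groups $\mathcal I$ of size $m$.

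*Primal norm.* Let $x$ consist of a Euclidean part $x^0$ and blocks $x^{jk}$ for $j\le J$, $k<n$. Set

$$\|x\|^q=\|x^0\|_2^q+\sum_j\max_{\mathcal I}\sum_{k\in\mathcal I}\|x^{jk}\|_q^q.$$

Replacing each maximum by a sum gives a norm satisfying (3), by Clarkson's inequality. Let $c_1,\dots,c_J$ be block functionals of $x^0$, and let $a_{jk}$ be a block functional of $x^{jk}$. Any increments $(\dot c,\dot a)$ are realized by a direction with

$$\|\dot x\|^q=\|\dot c\|_2^q+\sum_j\max_{\mathcal I}\sum_{k\in\mathcal I}|\dot a_{jk}|^q.\tag{18}$$

*Dual geometry.* On $(\mathbb R^D)^J$, let $\mathsf N(z)=D^{-1/n}(\sum_j\|z_j\|_n^q)^{1/q}$, with dual norm $\mathsf N_*$. Set $\|y\|=R\,\mathsf N_*(y)$, and let $h=\frac12\mathsf N_*^2$ on $\{\mathsf N_*\le1\}$.

For $n,q\ge2$, half the squared $\ell_q(\ell_n)$ norm is $(n+q)$-smooth in that norm [21]. By conjugacy, $h$ is $1/(R^2(n+q))$-strongly convex in $\|\cdot\|$.

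Use one nested family for each $j$, write $b_{jk}=\langle w_{jk},y_j\rangle$, and let $\mathsf A$ act blockwise. For $[r]=(\sum_j\|r_j\|_\infty^q)^{1/q}$, Lemma 5 and Jensen's inequality on $\mathcal S_{jk}$ give

$$\tfrac14[r]\le\mathsf N(\mathsf Ar)\le3[r].\tag{19}$$

*Instance.* Define $\phi(0)=0$, $\phi'(t)=-\operatorname{dist}(t,\{0\}\cup[1,\infty))$ and $\zeta(t)=2/(1+e^t)$. Using Euclidean distance, let

$$\mathcal C_j=\{c:c_i\ge1\text{ for }i<j,\ c_j\le0\},\qquad\gamma_j(c)=\big(1-9\operatorname{dist}(c,\mathcal C_j)^2\big)_+^2.$$

The functions $\gamma_j$ have disjoint closed supports. Their gradients are bounded and Lipschitz with absolute constants. Each $\gamma_j$ depends only on $c_1,\dots,c_j$, and $\partial_j\gamma_j\le0$, with equality when $c_j=0$. Set

$$r_{jk}=\gamma_j(c)-Ra_{jk}\ \ (k<n),\qquad r_{jn}=\gamma_j(c)\zeta(c_j),\qquad f=\sum_j\phi(c_j)+\langle y,\mathsf Ar\rangle.$$

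The coupling equals $\sum_{j,k}b_{jk}(r_{jk}-r_{j,k-1})$. Thus $f$ is a zero-chain of length $2nJ$ in the order $b_{j1},a_{j1},\dots,a_{j,n-1},b_{jn},c_j$. The interior links are immediate. The other links follow from three facts: $\gamma_j=0$ when $c_{j-1}=0$; $\zeta(0)=1$; and $\phi'(c_j)=\partial_j\gamma_j=0$ when $c_j=0$.

By disjointness of the supports, the map $x\mapsto r$ is $O(R)$-Lipschitz into $[\cdot]$ and has an $O(1)$-Lipschitz derivative. Together with (19), $\|y\|=R\,\mathsf N_*(y)$ and $\mathsf N_*(y)\le1$, this gives $L=O(1)$.

Choose $m$ maximal subject to $LR^2(n+q)\le\kappa$. Then $n=\Omega_q(\Lambda^{2/(q+2)}\kappa^{q/(q+2)})$. Starting from zero, we have $P(0)\le3$, $\Delta_1\le3$ and $P\ge-J/4$. So we may take $J=\Theta(\Delta)$.

*No early stationary point.* Suppose $c_J=0$ and $\|\nabla\Phi(x)\|_*\le\epsilon$, for a small absolute constant $\epsilon$. Put $\nu=\mathsf N(\mathsf Ar)$ and $\pi=\mathsf A^\top y^*(x)$. The form of $h$ gives

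$$\mathsf N_*(y^*)=\min\{1,\nu\},\qquad\sum_{j,k}\pi_{jk}r_{jk}=\nu\min\{1,\nu\}.$$

Test $\nabla\Phi$ with $\dot a_{jk}=-r_{jk}/R$. Then test it with $\dot a_{jk}=\pm1/R$ for one fixed $j$ and all $k<n$. By (18) and (19),

$$\sum_j\sum_{k<n}\pi_{jk}r_{jk}\le4\epsilon\nu,\qquad\Big|\sum_{k<n}\pi_{jk}\Big|\le\epsilon.\tag{20}$$

At most one $j$ has $r_{jn}\ne0$. For that $j$,

$$\partial_{c_j}\Phi=\phi'(c_j)+\partial_j\gamma_j\sum_{k<n}\pi_{jk}+\pi_{jn}(\zeta\,\partial_j\gamma_j+\gamma_j\zeta').$$

If $\pi_{jn}>0$, the first and last terms are nonpositive, and the middle term is $O(\epsilon)$. Hence $|\phi'(c_j)|+\pi_{jn}\gamma_j|\zeta'(c_j)|=O(\epsilon)$. This forces $c_j\ge-1$, where $|\zeta'|\ge\zeta/4$. So $\pi_{jn}r_{jn}\le O(\epsilon)$, and this also holds if $\pi_{jn}\le0$.

With (20), we get $\nu\min\{1,\nu\}\le4\epsilon\nu+O(\epsilon)$, so $\nu=O(\sqrt\epsilon)$. The gradient of the coupling in $c$ then has Euclidean norm $O(\mathsf N_*(y^*))=O(\sqrt\epsilon)$. Therefore $\sum_i\phi'(c_i)^2=O(\epsilon)$.

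Let $j$ be the first index with $c_j<1/2$, which exists because $c_J=0$. Both $c_j^2$ and $\operatorname{dist}(c,\mathcal C_j)^2$ are at most $\sum_i\phi'(c_i)^2$. For small $\epsilon$, this gives $r_{jn}\ge1/2$ and, by (19), $\nu\ge1/8$. This contradicts $\nu=O(\sqrt\epsilon)$, so $\Omega(nJ)$ queries are necessary. $\square$

**Proof of Corollary 1.** The upper bounds follow from Theorem 2 and Section 3.2.

For the lower bounds, suppose a linear map $Q:X'\to X$ satisfies $c'\|s\|_*\le\|Q^*s\|_*\le\|s\|_*$. Replacing $f(x,y)$ by $f(Qx',y)$ does not increase $L$ or $\Delta$, and it multiplies the norm of $\nabla\Phi$ by at least $c'$. Each new query is simulated by one old query. So lower bounds pass from $X$ to $X'$ whenever $X^*$ embeds in $X'^*$ with bounded distortion.

Let $1<p<\infty$, with conjugate exponent $p^*$. Khintchine's inequality embeds every Euclidean space in a finite-dimensional $\ell_{p^*}$ space, with distortion depending only on $p$. Apply this to Theorem 4(c) with $\Lambda=1$ and $q=\max\{2,p\}$, whose primal space is $\ell_2\oplus_q\ell_q$. This gives the bound for $\ell_p$. Parts (a) and (b) cover the endpoints. Diagonal matrices embed $\ell_{p^*}$ isometrically in Schatten-$p^*$, which gives the matrix case. $\square$
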